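# How Many Steps Does Entropic Neural Optimal Transport Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the discretization error of entropic optimal transport (EOT) solvers which train a drift through an $N$-step Euler–Maruyama simulation. The theory of these solvers is set in continuous time, but they minimize the energy of a discrete chain, whose optimum is not a Schrödinger Bridge. We prove that the plan of the optimal chain exceeds the optimal entropic cost by at most $\sigma^2N^{-1/3}$, up to a logarithmic factor, where $\sigma^2$ is the total variance of the data. The bound holds in every dimension, for every regularization strength and for every target with finite variance. It is stable under optimization errors. We also prove that the exponent $1/3$ is sharp, and that an explicit non-uniform time grid improves the rate to $N^{-1/2}$. Discretizing the exact bridge drift admits no such dimension-free guarantee.

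## 1 Introduction

The ENOT solver of Gushchin et al. [1] replaces the entropy in EOT, which is hard to estimate, by the energy of a diffusion, which is easy to estimate. The replacement is exact in continuous time. The solver, however, simulates $N$ steps and trains the drift through this simulation. It therefore solves a different variational problem, and training is free to exploit the difference. To our knowledge, it was not known whether the solution of this problem converges to the EOT plan for general data, or whether $N$ must grow with the dimension.

**Contributions.** We rewrite the $N$-step problem as a sequential decision problem in which the dimension does not appear (§4.1). From this we derive an error bound of order $N^{-1/3}$, up to logarithms, with no regularity assumption on the target (§4.2). We prove a lower bound with the same exponent (§4.3) and give a time grid with a strictly better rate (§4.4). Two explicit examples show what produces the exponent and why training through the simulation matters (§5).

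## 2 Background

Throughout, $\mathbb P_0,\mathbb P_1$ are distributions on $\mathbb R^D$ with finite second moments. As in [1], $\mathbb P_0$ is absolutely continuous. The target $\mathbb P_1$ is otherwise arbitrary. We put
$$\sigma^2=\max\{\operatorname{Var}\mathbb P_0,\operatorname{Var}\mathbb P_1\},\qquad \operatorname{Var}\mathbb P=\mathbb E_{X\sim\mathbb P}\|X-\mathbb EX\|^2 .$$
We write $I(\cdot\,;\cdot)$ for mutual information and $\rho_{\rm TV}(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$. The letters $C,c$ denote positive universal constants whose values may change.

### 2.1 Entropic Optimal Transport (EOT)

For $\epsilon>0$ and a plan $(X,Y)\sim\pi$ with marginals $\mathbb P_0,\mathbb P_1$, the entropic cost is
$$\mathcal E(\pi)=\tfrac12\mathbb E\|X-Y\|^2+\epsilon I(X;Y).$$
It has a unique minimizer $\pi^*$, the EOT plan. Every plan satisfies (Appendix A)
$$\mathcal E(\pi)-\mathcal E(\pi^*)=\epsilon\,\mathrm{KL}(\pi\|\pi^*).\tag{1}$$

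### 2.2 Schrödinger Bridge (SB) and Its $N$-step Version

**Dynamic SB.** Among the diffusions $dX_t=f(X_t,t)dt+\sqrt\epsilon\,dW_t$ going from $\mathbb P_0$ to $\mathbb P_1$, the bridge minimizes the energy $\frac12\mathbb E\int_0^1\|f\|^2dt$. When this minimum is finite, the endpoints of the bridge have law $\pi^*$ [3].

**The $N$-step problem.** Fix $N\ge2$ and a grid $0=t_0<\dots<t_N=1$. Put $h_k=t_{k+1}-t_k$ and $n=N-1$. A *drift* is a tuple $f=(f_0,\dots,f_n)$ of Borel maps. It defines the chain
$$X_{k+1}=X_k+h_kf_k(X_k)+\sqrt{\epsilon h_k}\,Z_k\quad(k<n),\qquad X_N=X_n+h_nf_n(X_n),\tag{2}$$
where $X_0\sim\mathbb P_0$ and the $Z_k$ are independent standard Gaussian vectors. ENOT uses the *uniform grid* $t_k=k/N$.

The last step in (2) has no noise, as in the image experiments of [1, Appendix F]. With noise in that step, only Gaussian convolutions could be matched exactly. Corollary 4.3 covers that variant as well.

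The energy of the chain is
$$J(f)=\tfrac12\sum_{k=0}^{n}h_k\,\mathbb E\|f_k(X_k)\|^2 .$$
A drift is *feasible* if $J(f)<\infty$ and $X_N\sim\mathbb P_1$. Let $J^*$ be the infimum of $J$ over feasible drifts. We define the plan and the optimization error of a feasible drift by
$$\pi^f=\operatorname{Law}(X_0,X_N),\qquad \eta(f)=\big(J(f)-J^*\big)/\epsilon .$$

**Saddle point form.** ENOT enforces the terminal constraint with a potential $\beta$. Its objective on the chain is
$$\mathcal L_N(\beta,f)=J(f)/\epsilon-\mathbb E\beta(X_N)+\int\beta\,d\mathbb P_1 .$$

## 3 Related Work

### 3.1 Discretizing a Continuous-time Drift

Iterative fitting and bridge matching methods [6, 7] target the continuous-time drift and discretize it for sampling. The error of this operation has been studied extensively for diffusion models [8, 9, 10] and for Schrödinger–Föllmer samplers [11]. These results concern a given drift and the law of its output. They assume regularity of the target or compare with a noised version of it. We study the minimizer of a discrete objective, and our error concerns its coupling with the unmodified target.

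### 3.2 Optimizing in Discrete Time

If the transition kernels may be arbitrary, a finite number of steps recovers the EOT plan exactly [12]. In (2) the kernels are Gaussian with fixed covariance. This restriction makes the energy computable, and it also creates the bias.

Approximation by piecewise constant controls is classical [13, 14], and convergent schemes for stochastic transport appear in [15]. These works approximate optimal values under regularity assumptions. They do not give dimension-free bounds for the plan. For a singular target, the continuous-time energy is even infinite.

## 4 The Discretization Error

We first reformulate the $N$-step problem, and then state the upper bound, the lower bound and the improvement. All proofs are in Appendix B.

### 4.1 Reformulation via Sequential Decisions

By rescaling space, we take $\epsilon=1$ in this subsection. Define
$$w_k=\frac1{1-t_k},\qquad a_k=\sqrt{h_k}\,w_{k+1},\qquad b_k=w_{k+1}-w_k=h_kw_kw_{k+1},\tag{3}$$
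where $k\le n$ for $w_k$, and $k<n$ for $a_k,b_k$.

A *strategy* consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ and the following random vectors:

- an $\mathcal F_0$-measurable input $X\sim\mathbb P_0$;
- an $\mathcal F_n$-measurable output $Y\sim\mathbb P_1$;
- standard Gaussian vectors $Z_k$, $k<n$, with $Z_k$ measurable for $\mathcal F_{k+1}$ and independent of $\mathcal F_k$.

Put $M_k=\mathbb E[Y|\mathcal F_k]$ and $q_k=\mathbb E\|Y-M_k\|^2$. The *gain* of the strategy is
$$G=\mathbb E\langle X,Y\rangle+\sum_{k<n}\Big(a_k\mathbb E\langle Z_k,Y\rangle-\frac{b_k}2q_k\Big).\tag{4}$$
A strategy is rewarded for aligning its output with the input and the noise, and is charged for remaining undecided. Let $G^*$ be the supremum of $G$ over all strategies.

**Proposition 4.1** (Energy as gain). *There is a constant $c_0$, depending only on the marginals and the grid, with the following property. Every feasible chain, with its natural filtration, is a strategy satisfying*
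$$J(f)=c_0-G+\frac12\sum_{k<n}b_k\mathbb E\|m_k-M_k\|^2,\qquad m_k=X_k+(1-t_k)f_k(X_k).\tag{5}$$
*Moreover, $J^*=c_0-G^*$, and some feasible drift attains $J^*$.*

**Relation to prior works.** The change of variables behind (3) is the one linking the Föllmer process to stochastic localization [16]. Formula (5) is a discrete relative of the martingale form of the Föllmer energy [17]. Rewarding correlation with the noise also underlies martingale Benamou–Brenier transport [18].

### 4.2 Dimension-free Error Bounds

**Theorem 4.2** (Upper bound). *On the uniform grid, for all $D\ge1$, $N\ge2$, $\epsilon>0$ and every feasible drift $f$,*
$$\mathrm{KL}(\pi^f\|\pi^*)\le C\Big[\eta(f)+\frac{\sigma^2}{\epsilon}\Big(\frac{\log^2N}{N}\Big)^{1/3}\Big].\tag{6}$$
*In particular, every optimal drift satisfies $\mathcal E(\pi^f)-\mathcal E(\pi^*)\le C\sigma^2(\log^2N/N)^{1/3}$.*

Thus the number of steps needed to bring the excess cost below a given fraction of the variance depends only on that fraction. If the endpoints of the chain are joined by Brownian bridges, (6) also bounds the KL divergence of the resulting process from the Schrödinger Bridge.

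A trained drift need not match the target exactly. The following consequence applies to any pair produced by training.

**Corollary 4.3** (Error bound via the duality gap). *On the uniform grid, let $f$ have finite energy and terminal law $\widehat{\mathbb P}_1$. Let $\beta$ be integrable under $\mathbb P_1$ and $\widehat{\mathbb P}_1$, and put*
$$\epsilon_1=\mathcal L_N(\beta,f)-\inf_g\mathcal L_N(\beta,g).$$
*Then (6) holds with $\epsilon_1$ in place of $\eta(f)$, and with $\pi^*$ and $\sigma^2$ computed for $(\mathbb P_0,\widehat{\mathbb P}_1)$. The same is true if noise is added in the last step.*

**Idea of the proof.** We cut the chain at a time $1-\tau$. Before the cut, we compare it with a continuous-time bridge, which costs $O(\sigma^2(\tau+N^{-1}\tau^{-2}))$. After the cut, the steps are too coarse for this comparison. There we use optimality to show that the chain cannot postpone much of the decision which determines the EOT coupling. We then take $\tau\approx N^{-1/3}$.

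**Relation to prior works.** Theorem 4.3 of [1] measures duality gaps against all continuous-time drifts. Those gaps need not vanish when an $N$-step model is trained perfectly, whereas the gap in Corollary 4.3 does. Our estimate for the early steps uses monotonicity of the estimation error, as in [9, 10]. For the late steps, we adapt the principle that the value of advance information is a mutual information [19].

### 4.3 Sharpness of the Exponent

**Theorem 4.4** (Lower bound). *For every sufficiently large $N$ and every $\epsilon>0$, there are a Gaussian $\mathbb P_0$ and a finitely supported $\mathbb P_1$ in dimension $D\le N^{12}$, with $\sigma^2\le C\epsilon(N\log N)^{1/3}$, such that on the uniform grid*
$$\rho_{\rm TV}(\pi^f,\pi^*)\ge\tfrac14\q\text{for every feasible $f$ with }\eta(f)\le\sqrt N .$$
*For the product of $m$ copies of this pair, every optimal drift has $\mathrm{KL}(\pi^f\|\pi^*)\ge m/8$.*

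Theorems 4.2 and 4.4 determine the worst-case error up to logarithms. For large $N$,
$$\frac{c}{(N\log N)^{1/3}}\ \le\ \sup\frac{\mathcal E(\pi^f)-\mathcal E(\pi^*)}{\sigma^2}\ \le\ C\Big(\frac{\log^2N}{N}\Big)^{1/3},\tag{7}$$
where the supremum is over all $D,\epsilon,\mathbb P_0,\mathbb P_1$ and all optimal drifts.

In particular, a small constant error in total variation requires $(\sigma^2/\epsilon)^3$ steps in the worst case, and this many suffice, both up to logarithms. In [1, §6], large $\epsilon$ is named as the regime needing many steps. For the accuracy of the optimally trained plan, the expensive regime is small $\epsilon$.

### 4.4 A Better Time Grid

**Theorem 4.5** (Graded grid). *Let $t_k=1-(1+kN^{-3/4})^{-2}$ for $k\le N-1$, and $t_N=1$. Then every feasible drift satisfies*
$$\mathrm{KL}(\pi^f\|\pi^*)\le3\eta(f)+\frac{32\,\sigma^2}{\epsilon\sqrt N}.$$

This grid depends only on $N$. Its noisy steps become progressively shorter and are followed by one long noiseless step, of length about $N^{-1/2}$. It reduces the cubic step count above to at most a quadratic one.

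## 5 Analytic Illustrations

### 5.1 A Postponed Decision

The target in Theorem 4.4 consists of two equally likely families of points. With $\epsilon=1$, and ignoring constants and logarithms, the families are separated by $N^{-1/6}$ along one coordinate. The source has standard deviation $N^{1/6}$ along that coordinate. The EOT plan chooses the family mostly by the sign of this input coordinate.

In the remaining coordinates, each family is a product of $N^{4/3}$ large codebooks. Which family fits the noise better becomes clear only after the last noisy step. By (4), waiting until then costs about $N\cdot N^{-1/3}$ and earns about $\sqrt{N^{4/3}}$. Both quantities are $N^{2/3}$.

With suitable constants, the optimal chain waits. It then matches the target exactly, but its choice of family is almost independent of the input. The codebooks are random energy models [20], and the construction uses the sensitivity of their maximizers to noise [21].

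### 5.2 Discretizing the Exact Drift

**Proposition 5.1.** *For $\epsilon=1$ and every $N\ge2$, there is a pair $\mathbb P_0,\mathbb P_1$ such that the uniform-grid chain using the exact bridge drift $f_k=f^*(\cdot,t_k)$ satisfies*
$$\mathbb W_2^2\big(\operatorname{Law}(X_N),\mathbb P_1\big)\ge\sigma^2/100 .$$
*This holds with or without noise in the last step.*

In this example, the discretized bridge loses an entire mixture component. No fixed number of steps makes it accurate in all dimensions.

## 6 Discussion

**Potential impact.** Training through a simulation is usually regarded as a computational drawback. Our results identify a benefit: it permits a step count independent of the dimension at any fixed accuracy relative to the variance. They also identify a bias that further training cannot remove, and a change of grid that reduces it in the worst case.

**Limitations.** The two sides of (7) differ by a factor of $\log N$, and we do not know the best rate over all grids. Since $\sigma^2$ usually grows with $D$, a small absolute KL error can still require many steps. The lower bound is asymptotic and has large constants. We assume unrestricted drifts and population marginals, and we do not study statistical error or convergence of training. The graded grid has not been tested experimentally.

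## A Extended Background: Standard Facts

Write $\gamma_s=\mathcal N(0,sI_D)$. Besides the chain rule, data processing and Pinsker's inequality, we use the following results.

**(F1) Form of the EOT plan** [2]. There are $\varphi\in L^1(\mathbb P_0)$ and $\psi\in L^1(\mathbb P_1)$ such that
$$d\pi^*=\exp\big((\langle x,y\rangle-\varphi(x)-\psi(y))/\epsilon\big)\,d\mathbb P_0\,d\mathbb P_1 .$$
Integrating the logarithm of this density gives (1). For $\epsilon=1$, (1) reads
$$\mathrm{KL}(\pi\|\pi^*)=\mathcal U(\pi^*)-\mathcal U(\pi),\qquad \mathcal U(\pi)=\mathbb E_\pi\langle X,Y\rangle-I(X;Y).\tag{8}$$

**(F2) Optimal maps** [22]. If $\rho,\rho'$ have finite second moments and $\rho$ is absolutely continuous, some map transports $\rho$ to $\rho'$ with mean squared displacement $\mathbb W_2^2(\rho,\rho')$.

**(F3) Talagrand's inequality** [23]. Let $Z\sim\rho$ with $\mathrm{KL}(\rho\|\gamma_1)<\infty$, and let $Z'\sim\gamma_1$ be its image under the Knothe–Rosenblatt map. Then $\mathbb E\|Z-Z'\|^2\le2\mathrm{KL}(\rho\|\gamma_1)$. This map is built from conditional distribution functions, so it depends measurably on parameters.

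**(F4) Föllmer's representation** [4, 5]. Let $(X,\xi)$ satisfy $I(X;\xi)+\mathrm{KL}(\operatorname{Law}\xi\|\gamma_\Theta)<\infty$. Then there are a filtration $(\mathcal G_s)_{s\le\Theta}$, a Brownian motion $B$ in it, a $\mathcal G_0$-measurable $\widehat X$ and an adapted process $u$ such that, with $\zeta=B_\Theta+\int_0^\Theta u_sds$,
$$(\widehat X,\zeta)\overset{d}{=}(X,\xi),\qquad \frac12\mathbb E\int_0^\Theta\|u_s\|^2ds=I(X;\xi)+\mathrm{KL}(\operatorname{Law}\xi\|\gamma_\Theta).$$

**(F5) Densities of sums** [24]. If $m$ independent real random variables have densities bounded by $\Lambda$, their sum has density bounded by $\Lambda\sqrt{2/m}$.

## B Proofs

We prove the reformulation in §B.1. The early and late steps are estimated in §B.2 and §B.3, and the estimates are combined in §B.4. The two examples are analyzed in §B.5 and §B.6.

Dividing all states by $\sqrt\epsilon$ preserves KL divergences, $\eta(f)$ and the ratio $V=\sigma^2/\epsilon$. We therefore take $\epsilon=1$ throughout.

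### B.1 Equivalence of Energy and Gain

*Proof of Proposition 4.1.* Consider (2) with arbitrary adapted square-integrable controls $u_k$ in place of $f_k(X_k)$, and with endpoints $X_0=X$ and $X_N=Y$. Put $m_k=X_k+(1-t_k)u_k$ and $\xi_k=w_kX_k$. Since $1-h_kw_k=w_k/w_{k+1}$, we have
$$\xi_0=X,\qquad \xi_{k+1}=\xi_k+b_km_k+a_kZ_k\quad(k<n).\tag{9}$$

Expanding the square of $X_{k+1}=(1-h_kw_k)X_k+h_kw_km_k+\sqrt{h_k}Z_k$ gives
$$h_k\mathbb E\|u_k\|^2=b_k\mathbb E\|m_k\|^2+w_k\mathbb E\|X_k\|^2-w_{k+1}\mathbb E\|X_{k+1}\|^2+Dh_kw_{k+1}.$$
For the last step, $h_n\|u_n\|^2=w_n\|Y-X_n\|^2$. Summing over the steps yields
$$2J=\mathbb E\|X\|^2+w_n\mathbb E\|Y\|^2-2\mathbb E\langle\xi_n,Y\rangle+\sum_{k<n}\big(b_k\mathbb E\|m_k\|^2+Dh_kw_{k+1}\big).$$
Substitute (9) and $w_n=1+\sum_kb_k$, and use $\mathbb E\|Y-m_k\|^2=q_k+\mathbb E\|m_k-M_k\|^2$. This gives (5) with
$$2c_0=\mathbb E\|X\|^2+\mathbb E\|Y\|^2+D\sum_{k<n}h_kw_{k+1}.$$
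In particular, $J^*\ge c_0-G^*$.

Conversely, take any strategy and use the controls $u_k=w_k(M_k-X_k)$. They end at $Y$ and have energy $c_0-G$. Let $\rho_k$ and $\rho_k^+$ be the laws of $X_k$ and $X_k+h_ku_k$. Then
$$\rho_0=\mathbb P_0,\qquad \rho_{k+1}=\rho_k^+*\gamma_{h_k}\ \ (k<n),\qquad \rho_n^+=\mathbb P_1 .\tag{10}$$
All $\rho_k$ with $k\le n$ are absolutely continuous. By (F2), there is a feasible drift with these laws and with energy
$$\sum_{k\le n}\frac{\mathbb W_2^2(\rho_k,\rho_k^+)}{2h_k}\le c_0-G.$$
Hence $J^*=c_0-G^*$.

The same argument shows that $J^*$ is the infimum of this Wasserstein sum subject to (10). Along a minimizing sequence, all second moments are bounded. Weak compactness, continuity of convolution and lower semicontinuity of $\mathbb W_2$ give a minimizer, which (F2) turns into a drift. ∎

**Setting for §§B.2–B.4.** Subtracting $(1-t_k)\mathbb EX+t_k\mathbb EY$ from $X_k$ changes the energy of every feasible drift by the same constant. We may thus assume that both marginals are centered, so $\mathbb E\|X\|^2,\mathbb E\|Y\|^2\le V$.

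Fix a feasible drift and its filtration $\mathcal F_k=\sigma(X,Z_0,\dots,Z_{k-1})$. By (5), its optimization error splits into two nonnegative parts:
$$\eta=\eta_1+\eta_2,\qquad \eta_1=G^*-G,\qquad \eta_2=\frac12\sum_{k<n}b_k\mathbb E\|m_k-M_k\|^2 .$$
Draw $X'\sim\pi^*(\cdot|Y)$, conditionally independently of $\mathcal F_n$ given $Y$. The quantity
$$e_j=\mathbb E\langle X',Y-M_j\rangle$$
is the part of the covariance of the EOT plan which the chain has not yet decided at step $j$. Note that $e_n=0$ and $e_j\le V$.

### B.2 The Early Steps

**Lemma B.1** (Replacing the early steps by a bridge). *For any grid and $1\le j\le n$, put*
$$\Theta=\sum_{k<j}a_k^2,\qquad \delta=\sum_{k<j}(a_k^2-b_k),\qquad \alpha=\max_{k<j}a_k^2 .$$
*Then*
$$\mathrm{KL}(\pi^f\|\pi^*)\le e_j+3\eta+V\Big(\frac{3}{2\Theta}+2\delta+\frac\alpha2\Big).$$

*Proof.* Let $G_{<j}$ denote the sum in (4) restricted to $k<j$. We bound it from above, and then build a competing strategy.

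**Part 1.** Put $\theta_k=b_k/a_k^2=w_k/w_{k+1}\le1$ and $\widetilde m_k=\theta_km_k+X/\Theta$. By (9),
$$\xi_j=\sum_{k<j}\big(a_k^2\widetilde m_k+a_kZ_k\big).$$
Given $X$ and the preceding summands, the $k$-th summand is Gaussian with mean $a_k^2\widetilde m_k$ and covariance $a_k^2I_D$. The chain rule and data processing therefore give
$$I(X;\xi_j)+\mathrm{KL}(\operatorname{Law}\xi_j\|\gamma_\Theta)\le\frac12\sum_{k<j}a_k^2\mathbb E\|\widetilde m_k\|^2<\infty .\tag{11}$$

Define
$$H=\mathbb E\langle\xi_j,Y\rangle-\frac\Theta2\mathbb E\|Y\|^2-\mathrm{KL}(\operatorname{Law}\xi_j\|\gamma_\Theta).$$
The Markov property implies $I(X;Y)\le I(X;\xi_j)$. Expanding the squares and using (11), we obtain
$$\sum_{k<j}\Big(a_k\mathbb E\langle Z_k,Y\rangle-\frac{a_k^2}2\mathbb E\|Y-\widetilde m_k\|^2\Big)\le H-I(X;Y).$$
The difference between $G_{<j}$ and the left side is
$$\frac12\sum_{k<j}(a_k^2-b_k)q_k+\frac12\sum_{k<j}a_k^2\mathbb E\|\widetilde m_k-M_k\|^2 .$$

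The first term is at most $V\delta/2$. For the second, write
$$\widetilde m_k-M_k=\theta_k(m_k-M_k)-(1-\theta_k)M_k+X/\Theta .$$
Since $a_k^2\theta_k^2\le b_k$ and $a_k^2(1-\theta_k)^2\le a_k^2-b_k$, the second term is at most $\frac32(2\eta_2+V\delta+V/\Theta)$. Thus
$$G_{<j}\le H-I(X;Y)+3\eta_2+2V\delta+\frac{3V}{2\Theta}.\tag{12}$$

**Part 2.** By data processing, $I(X';\xi_j)\le I(X';Y)<\infty$. Apply (F4) to $(X',\xi_j)$, obtaining $\widehat X,\zeta,B,u$ and $(\mathcal G_s)$. Put $s_k=\sum_{i<k}a_i^2$.

The competing strategy has input $\widehat X$. Up to step $j$, it uses the filtration $\mathcal G_{s_k}$ and the noises $(B_{s_{k+1}}-B_{s_k})/a_k$. From step $j$ on, it runs the original drift from the state $\zeta/w_j$ with fresh noise. Call its output $\widehat Y$ and its gain $\widehat G$.

We have $(\zeta,\widehat Y)\overset d=(\xi_j,Y)$. By the Markov property, the terms of (4) with $k\ge j$ are unchanged, and
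$$\mathbb E\langle\widehat X,\widehat Y\rangle=\mathbb E\langle X',M_j\rangle=\mathbb E\langle X',Y\rangle-e_j .\tag{13}$$

The function $\widehat q(s)=\mathbb E\|\widehat Y-\mathbb E[\widehat Y|\mathcal G_s]\|^2$ is nonincreasing, is at most $V$, and is at most $\mathbb E\|\widehat Y-u_s\|^2$. Therefore
$$\sum_{k<j}b_k\widehat q(s_k)\le\sum_{k<j}a_k^2\widehat q(s_{k+1})+V\alpha\le\int_0^\Theta\mathbb E\|\widehat Y-u_s\|^2ds+V\alpha .$$
Using $B_\Theta=\zeta-\int_0^\Theta u_sds$ and the energy identity in (F4), we get
$$\widehat G_{<j}\ge\mathbb E\langle B_\Theta,\widehat Y\rangle-\frac12\int_0^\Theta\mathbb E\|\widehat Y-u_s\|^2ds-\frac{V\alpha}2=H-I(X';\xi_j)-\frac{V\alpha}2.\tag{14}$$

**Part 3.** Combining (12)–(14) with $I(X';\xi_j)\le I(X';Y)$ gives
$$\eta_1\ge\widehat G-G\ge\mathcal U(\pi^*)-\mathcal U(\pi^f)-e_j-3\eta_2-V\Big(\frac3{2\Theta}+2\delta+\frac\alpha2\Big).$$
The claim follows from (8). ∎

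### B.3 The Late Steps

It remains to bound $e_j$. Put
$$I_k=I(X';Z_k\,|\,\mathcal F_k),\qquad v_k=\mathbb E\|M_{k+1}-M_k\|^2 ,$$
and note that $\sum_kv_k\le V$.

**Lemma B.2** (Undecided information). *For every $l\le n$, we have $\sum_{k=l}^{n-1}I_k\le e_l$.*

*Proof.* By the chain rule, the sum equals $I(X';Y|\mathcal F_l)$. Given $\mathcal F_l$, let $\widetilde Y$ be a copy of $Y$ independent of $(X',Y)$. Convexity of KL in its second argument and (F1) give
$$I(X';Y|\mathcal F_l)\le\mathbb E\,\mathrm{KL}\big(\pi^*(\cdot|Y)\,\|\,\pi^*(\cdot|\widetilde Y)\big)=\mathbb E\big[\langle X',Y-\widetilde Y\rangle-\psi(Y)+\psi(\widetilde Y)\big]=e_l .\qquad∎$$

In the rest of this subsection the grid is uniform, so $w_k=N/(N-k)$ and $a_k^2=w_{k+1}^2/N$.

**Lemma B.3** (Deciding earlier). *Let $1\le r\le N/4$ be an integer, $j=N-r$ and $l=N-4r$. Put $\mathsf I=\sum_{k=l}^{j-1}I_k$ and $\mathsf v=\sum_{k=l}^{j-1}v_k$. There is an integer $r'\in(2r,4r]$ such that*
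$$e_{N-r'}\le e_{N-r}+4\sqrt V\Big[\Big(\frac{r(\eta+2\mathsf I)}N\Big)^{1/2}+\Big(\frac{2\mathsf I\mathsf v}N\Big)^{1/4}\Big].$$

*Proof.* Draw $X''$ from the conditional law of $X'$ given $\mathcal F_j$, conditionally independently of $\mathcal F_n$. We reveal it at step $l$ by setting
$$\mathcal F'_k=\mathcal F_k\ \ (k<l),\qquad \mathcal F'_k=\mathcal F_k\vee\sigma(X'')\ \ (k\ge l).$$

For $k<l$ and for $k\ge j$, the noise $Z_k$ is independent of $\mathcal F'_k$, and we keep it. For $l\le k<j$, we have
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Z_k|\mathcal F'_k)\,\|\,\gamma_1\big)=I_k .$$
Applying (F3) conditionally gives a standard Gaussian $Z'_k$, measurable for $\mathcal F'_{k+1}$ and independent of $\mathcal F'_k$, with $\mathbb E\|Z_k-Z'_k\|^2\le2I_k$. This defines a new strategy with the same input and output.

Put $M'_k=\mathbb E[Y|\mathcal F'_k]$ and $d_k=\mathbb E\|M'_k-M_k\|^2$. The new estimation errors are $q_k-d_k$, and $d_k=0$ unless $l\le k<j$. Both $Z_k$ and $Z'_k$ are centered and independent of $\mathcal F_k$. Hence
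$$\mathbb E\langle Z_k-Z'_k,Y\rangle=\mathbb E\langle Z_k-Z'_k,M'_{k+1}-M_k\rangle\le\sqrt{2I_k(d_{k+1}+v_k)},$$
where we used the orthogonality of $M'_{k+1}-M_{k+1}$ and $M_{k+1}-M_k$.

The new gain exceeds $G$ by at most $\eta$, so
$$\frac12\sum_{k=l}^{j-1}b_kd_k\le\eta+\sum_{k=l}^{j-1}a_k\Big(\sqrt{2I_kd_{k+1}}+\sqrt{2I_kv_k}\Big).$$
We have $a_k\sqrt{2I_kd_{k+1}}\le\frac14a_k^2d_{k+1}+2I_k$. Moreover, $d_j=0$, and $a_k^2\le b_{k+1}$ for $k<j-1$. Absorbing the terms containing $d_{k+1}$, and applying Cauchy–Schwarz to the rest, gives
$$\frac14\sum_{k=l}^{j-1}b_kd_k\le\eta+2\mathsf I+\frac Nr\sqrt{\frac{2\mathsf I\mathsf v}{N}} .$$

The weights $b_k$ with $N-4r\le k<N-2r$ sum to $N/(4r)$. Some $k$ in this range therefore satisfies
$$d_k\le16\,\frac{r(\eta+2\mathsf I)}N+16\sqrt{\frac{2\mathsf I\mathsf v}N}.$$
Finally, $X''$ and $X'$ have the same joint law with $\mathcal F_j$, and $M_j=M'_j$. Thus
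$$e_k-e_j=\mathbb E\langle X'',M_j-M_k\rangle=\mathbb E\langle X'',M'_k-M_k\rangle\le\sqrt{Vd_k}.$$
Take $r'=N-k$. ∎

**Lemma B.4** (Little covariance is decided late). *Put $\kappa=(\log^2N/N)^{1/3}$. There is an integer $r$ with $N^{2/3}/4\le r\le N^{2/3}$ such that $e_{N-r}\le C(\eta+V\kappa)$.*

*Proof.* Start with $r_0=1$. While $r_i\le N/4$, let $r_{i+1}\in(2r_i,4r_i]$ be given by Lemma B.3, and denote the corresponding sums by $\mathsf I_i,\mathsf v_i$. The sequence ends at some $r_P\in(N/4,N]$, with $P\le\log_2N$. Write $E_i=e_{N-r_i}$, so that $E_0=0$.

Fix $p<P$. Since $r_{i+2}>4r_i$, every index lies in at most two of the intervals $[N-4r_i,N-r_i)$. For $i<p$, all these intervals lie to the right of $N-r_{p+1}$. By Lemma B.2,
$$\sum_{i<p}\mathsf I_i\le2E_{p+1},\qquad \sum_{i<p}\mathsf v_i\le2V .$$

Sum the inequality of Lemma B.3 over $i<p$. Geometric growth of the $r_i$ controls the first term, and Hölder's inequality controls the second:
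$$E_p\le C\Big(\frac{Vr_p}N(\eta+E_{p+1})\Big)^{1/2}+C\Big(\frac{V^3p^2}N\Big)^{1/4}E_{p+1}^{1/4}.$$
By Young's inequality, there is a universal constant $C_1\ge2$ such that
$$E_p\le\tfrac18E_{p+1}+C_1A_p,\qquad A_p=\eta+\frac{Vr_p}N+V\kappa .$$
We have $A_{p+1}\le4A_p$ and $E_P\le V\le4A_P$. Downward induction gives $E_p\le2C_1A_p$ for all $p\le P$.

Choose the largest $p$ with $r_p\le N^{2/3}$. Then $r_p\ge N^{2/3}/4$ and $A_p\le C(\eta+V\kappa)$. ∎

### B.4 Proofs of the Upper Bounds

*Proof of Theorem 4.2.* Take $r$ from Lemma B.4 and put $j=N-r$. Then $1\le j\le n$ and $N^{1/3}\le w_j\le4N^{1/3}$. The quantities in Lemma B.1 satisfy
$$\Theta\ge w_j-1\ge\frac{N^{1/3}}5,\qquad \alpha=\frac{w_j^2}N\le16N^{-1/3},\qquad \delta=\sum_{k<j}\frac{w_{k+1}b_k}N\le\frac{w_j^2}N .$$
Lemmas B.1 and B.4 now give (6). The second assertion follows from (1). ∎

*Proof of Corollary 4.3.* On drifts with terminal law $\widehat{\mathbb P}_1$, the terms of $\mathcal L_N$ containing $\beta$ are constant. Thus $\eta(f)\le\epsilon_1$ for the target $\widehat{\mathbb P}_1$, and Theorem 4.2 applies.

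Suppose now that the output is $Y^+=Y+Z/\sqrt N$, with $Z$ fresh Gaussian noise. The same argument applies to the noiseless output $Y$, whose variance is no larger. Adding the noise preserves $\mathbb E\langle X,Y\rangle$ and cannot increase the mutual information. It therefore cannot decrease $\mathcal U(\pi^f)$.

To compare the optimal values, draw $X^+$ given $Y^+$ from the EOT plan between $\mathbb P_0$ and $\operatorname{Law}(Y^+)$. Since $Y$ and $Z$ are independent,
$$I(X^+;Y^+)=I(X^+;Y,Z)\ge I(X^+;Y)+I(X^+;Z).$$
By (F3) and Cauchy–Schwarz,
$$\frac{\mathbb E\langle X^+,Z\rangle}{\sqrt N}\le\sqrt{\frac{2V\,I(X^+;Z)}N}\le\frac V{2N}+I(X^+;Z).$$
So the maximum of $\mathcal U$ increases by at most $V/(2N)$. By (8), so does the KL error, and this term is absorbed in (6). ∎

*Proof of Theorem 4.5.* Put $\lambda=N^{-3/4}\le1$, so that $w_k=(1+k\lambda)^2$. Apply Lemma B.1 with $j=n$, for which $e_n=0$. We have
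$$b_k\le2\lambda(1+N\lambda)\le4N^{-1/2},\qquad b_k\le3\lambda\sqrt{w_k},\qquad w_{k+1}\le4w_k .$$
Since $a_k^2=b_kw_{k+1}/w_k$ and $a_k^2-b_k=b_k^2/w_k$, it follows that
$$\alpha\le16N^{-1/2},\qquad \delta\le9N^{-1/2},\qquad \Theta\ge w_n-1\ge(n\lambda)^2\ge\sqrt N/4 .$$
The constant is therefore $6+18+8=32$. ∎

### B.5 Proof of the Lower Bound

*Proof of Theorem 4.4.* All estimates below are for sufficiently large $N$. On the uniform grid,
$$\Theta=\sum_{k<n}a_k^2=N\sum_{r=1}^{N-1}r^{-2}\in\Big[N,\frac{\pi^2}6N\Big],\qquad a_{n-1}^2=N,\qquad \sum_{k<n}b_k=N-1 .$$

**Part 1 (The marginals).** Put
$$L=10^3(N\log N)^{1/3},\qquad K=\lceil NL\rceil,\qquad Q=N^{10}.$$
Index an orthonormal basis $(\mathbf e_\cdot)$ by $0$ and by the triples $(i,s,\iota)$ with $1\le i\le K$, $s=\pm1$ and $1\le\iota\le Q$. The dimension is $1+2KQ\le N^{12}$.

For independent uniform $S,\iota_1,\dots,\iota_K$, let $\mathbb P_1$ be the law of
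$$Y=\frac S{\sqrt L}\,\mathbf e_0+\frac1{\sqrt\Theta}\sum_{i=1}^K\mathbf e_{\omega_i},\qquad \omega_i=(i,S,\iota_i).$$
Then $\|Y\|^2\le L+1$. Let $\mathbb P_0$ be the law of
$$X=100\sqrt L\,g\,\mathbf e_0+X^\perp .$$
Here $g\sim\mathcal N(0,1)$, and $X^\perp$ is an independent centered isotropic Gaussian on $\mathbf e_0^\perp$ with $\mathbb E\|X^\perp\|^2=1/(L+1)$. Thus $\sigma^2\le10^4L+1$, and every coupling satisfies
$$\mathbb E\langle X,Y\rangle\le100\,\mathbb E[gS]+1 .\tag{15}$$

**Part 2 (The EOT plan follows the input).** The plan with $S=\operatorname{sign}g$ and independent $\iota_i$ has $\mathcal U=100\,\mathbb E|g|-\log2$. Since $\pi^*$ maximizes $\mathcal U$, (15) gives
$$200\,\mathbb E_{\pi^*}\big[|g|\mathbf 1\{S\ne\operatorname{sign}g\}\big]\le1+\log2 .$$
Consequently,
$$\pi^*(S\ne\operatorname{sign}g)\le\mathbb P(|g|\le0.1)+\frac{1+\log2}{20}<0.17 .\tag{16}$$

**Part 3 (A strategy which waits).** For any strategy, $\Gamma=\Theta^{-1/2}\sum_ka_kZ_k$ is a standard Gaussian vector independent of $X$. Define
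$$\chi_{i,s}=\max_{\iota}\Gamma_{(i,s,\iota)},\qquad F_s=\sum_{i=1}^K\chi_{i,s},\qquad S^*=\operatorname{sign}(F_+-F_-).$$
Adding a constant to the gain, put
$$\overline G=G+\frac{N-1}2\mathbb E\|Y\|^2=\mathbb E\langle X,Y\rangle+\sqrt{\frac\Theta L}\,\mathbb E[S\Gamma_0]+\sum_i\mathbb E\Gamma_{\omega_i}+\frac12\sum_{k<n}b_k\mathbb E\|M_k\|^2 .\tag{17}$$

Consider the strategy which chooses $S=S^*$ and takes the maximizing index in each block $(i,S^*)$. The maximizing indices are independent, uniform, and independent of the maxima. Hence $Y\sim\mathbb P_1$. The first two terms on the right of (17) vanish, so
$$\sup\overline G\ge\mathbb E\max(F_+,F_-).\tag{18}$$

**Part 4 (Deciding early earns little).** Now take an arbitrary strategy. For $\omega=(i,s,\iota)$, put $p_\omega=\mathbb P(\omega_i=\omega|\mathcal F_{n-1})$. Since $\mathbb E\|M_k\|^2$ is nondecreasing and $\sum_kb_k\le\Theta$,
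$$\frac12\sum_{k<n}b_k\mathbb E\|M_k\|^2\le\frac\Theta{2L}+\frac12\sum_\omega\mathbb Ep_\omega^2 .\tag{19}$$

Put $z=0.9\sqrt{2\log Q}$ and $\overline p_\omega=\mathbb P(\Gamma_\omega\ge z|\mathcal F_{n-1})$. Then
$$p_\omega\le\overline p_\omega+\mathbb P(\omega_i=\omega,\ \Gamma_\omega<z\,|\,\mathcal F_{n-1}),$$
and therefore
$$\frac12\sum_\omega\mathbb Ep_\omega^2\le\sum_\omega\mathbb E\overline p_\omega^2+\sum_i\mathbb P(\Gamma_{\omega_i}<z).\tag{20}$$

Let $\Gamma'$ be obtained from $\Gamma$ by resampling $Z_{n-1}$. Corresponding coordinates have correlation $1-N/\Theta<0.4$. The Gaussian tail bound gives
$$\mathbb E\overline p_\omega^2\le\mathbb P(\Gamma_\omega+\Gamma'_\omega\ge2z)\le e^{-z^2/1.4}\le Q^{-1.15}.$$
So the first sum on the right of (20) is at most $2KQ^{-0.15}\le1$.

The second sum is absorbed by the loss from choosing a poor codeword. Indeed,
$$\Gamma_{\omega_i}+\mathbf 1\{\Gamma_{\omega_i}<z\}\le\max(\chi_{i,S},z+1)\le\chi_{i,S}+\sum_s(z+1-\chi_{i,s})_+ .$$
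A standard Gaussian exceeds $z+1$ with probability $Q^{-0.81+o(1)}$. Hence $\mathbb P(\chi_{i,s}<z+1)\le e^{-N}$. Also $\mathbb E(z+1-\chi_{i,s})_+^2\le(z+1)^2+1$. By Cauchy–Schwarz, the expectations of all $2K$ positive parts sum to at most $1$.

Combining these bounds with (15), (17), (19) and (20), we find
$$\overline G\le\mathbb EF_S+103+\sqrt{\frac\Theta L}+\frac\Theta{2L}\le\mathbb EF_S+\frac NL .\tag{21}$$

**Part 5 (Good strategies follow the noise).** Suppose $G\ge G^*-\sqrt N$. By Proposition 4.1, this holds for the drifts in the theorem. Since $\sqrt N\le N/L$, (18) and (21) imply
$$\mathbb E\big[|F_+-F_-|\,\mathbf 1\{S\ne S^*\}\big]\le2N/L .\tag{22}$$

Let $\phi,\Phi$ be the standard Gaussian density and distribution function. Each $\chi_{i,s}$ has density $Q\phi\Phi^{Q-1}$, and we claim that this is at most
$$\Lambda=1+\sqrt{2\log Q}\le5\sqrt{\log N}.$$
For $x\ge\sqrt{2\log Q}$, use $Q\phi(x)\le1$. For smaller $x$, use the Mills ratio bound $\phi(x)\le(1+x_+)(1-\Phi(x))$ together with $Q(1-\Phi)\Phi^{Q-1}\le1$.

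By (F5), the density of $F_+-F_-$ is at most $\Lambda/\sqrt K$. With (22), this gives, for every $t>0$,
$$\mathbb P(S\ne S^*)\le\frac{2t\Lambda}{\sqrt K}+\frac{2N}{Lt}.$$
Optimizing over $t$ yields
$$\mathbb P(S\ne S^*)\le4\Big(\frac{N\Lambda}{L\sqrt K}\Big)^{1/2}\le4\big(5\cdot10^{-9/2}\big)^{1/2}<0.06 .$$
The sign $S^*$ is fair and independent of $g$. Therefore $\mathbb P(S\ne\operatorname{sign}g)\ge0.44$. Comparison with (16) proves that $\rho_{\rm TV}\ge1/4$, and Pinsker's inequality gives $\mathrm{KL}\ge1/8$.

**Part 6 (Products).** For $m$ copies of the pair, the gain of a strategy is the sum of the gains of its $m$ coordinate projections. Each projection is a strategy for the original pair. Conversely, strategies for the factors can be run independently. Hence every projection of an optimal strategy is optimal, and Part 5 applies to each of them. The EOT plan of the product is the product of the EOT plans. Superadditivity of KL with respect to a product measure gives the bound $m/8$. ∎

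### B.6 The Exact Drift

*Proof of Proposition 5.1.* Let $\mathbb P_0$ be uniform on the unit ball of $\mathbb R^D$, and put
$$\ell_t(x)=\Big(1-\frac{3t}4\Big)^{-D/2}\exp\Big(-\frac{3\|x\|^2}{2(4-3t)}\Big).$$
This function solves $\partial_t\ell+\frac12\Delta\ell=0$. The diffusion with drift $f^*=\nabla\log(1+\ell_t)$ has density $(1+\ell_1(X_1))/(1+\ell_0(X_0))$ with respect to the Wiener process started from $\mathbb P_0$. It is therefore the Schrödinger Bridge to its terminal law, which we take as $\mathbb P_1$.

Given the initial point $x$, the terminal law is a mixture of $\mathcal N(x,I_D)$ and $\mathcal N(x/4,I_D/4)$. The second component has weight $\ell_0(x)/(1+\ell_0(x))>0.4$. Thus $\sigma^2\le D+1$. As $D\to\infty$, at least $0.4-o(1)$ of the target mass has norm $(1/2+o(1))\sqrt D$.

Now fix $N$ and consider the discretized chain. The drift satisfies $\|f^*(x,t)\|\le3\|x\|\min(1,\ell_t(x))$, so it is bounded at the first step. If $t>0$ and $\|x\|^2/D\to t$, then
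$$\frac2D\log\ell_t(x)\to-\log(1-y)-\frac y{1-y}<0,\qquad y=\frac{3t}4 .$$
By induction over $1\le k\le n$, we have $\|X_k\|^2/D\to t_k$ and $\|f^*(X_k,t_k)\|\to0$ in probability.

Hence $\|X_N\|/\sqrt D$ converges in probability to $\sqrt{1-1/N}$, or to $1$ if the last step is noisy. Both limits exceed $0.7$. Every coupling of $X_N$ with $\mathbb P_1$ therefore has mean squared distance at least $(0.4\cdot0.2^2-o(1))D$. This exceeds $\sigma^2/100$ for large $D$. ∎
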